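\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\Large The $q$ Logarithmic Sobolev Inequality at the Critical Point for a Class of Unbounded Spin Ferromagnets above the Upper Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ferromagnets on $\Z^d$ whose phase is an even polynomial of degree $p\ge4$ with nonnegative coefficients in degrees four and higher, such as the $\varphi^4$ model. At the critical point the Spectral Gap and the classical Log-Sobolev inequalities fail. We show that the $q$ Log-Sobolev inequality can survive. Assume an infrared bound which places the model above its upper critical dimension, and a stretched exponential lower bound on the couplings. This covers $J(i)=|i|_1^{-d-\alpha}$ for $d>2\min\{\alpha,2\}$ and $J(i)=e^{-\alpha|i|_1}$ for $d\ge6$, with no small parameter. Then the critical Gibbs measure satisfies the $q$ Log-Sobolev inequality if and only if $\frac{p}{p-1}\le q\le\frac43$, and in this range the constant is uniform in the volume, the boundary conditions and the external field. For nearest neighbour couplings, $d\ge5$ and $p\ge6$, we obtain each $q\in[\frac p{p-1},\frac43)$ when the non quadratic coefficients of the phase are small enough, depending on $q$.
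\end{abstract}

\section{Introduction}

This paper concerns the $q$ Logarithmic Sobolev Inequality (LS$_q$) for lattice systems of unbounded spins at their critical point. For $q=2$, a constant independent of the volume forces the susceptibility to be finite, so the inequality has to fail there. For $q<2$ the gradient is measured in the $\ell^q$ norm, and this obstruction disappears. Our purpose is to show that LS$_q$ does hold for a class of critical ferromagnets, and to find the exact range of $q$.

The LS$_q$ inequality appears in [B-L], where it is proved for uniformly convex potentials, and its theory is developed in [B-Z]. For Gibbs measures it was obtained in [B-Z] and [I-P1]. Papageorgiou [Pa] gave a criterion on the one dimensional lattice which allows non quadratic interactions, and Log-Sobolev inequalities for such interactions were pursued in [I-P2] and [K-P]. In these criteria the inequality passes from the single-site measures to the Gibbs measure when the couplings are sufficiently small. They leave open how far in the phase diagram LS$_q$ extends, and whether it is, like LS$_2$, a property of strongly mixing systems only. We address these questions for bilinear ferromagnetic interactions.

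For $q=2$ much more is known. The inequality was proved in [Z] and [B-H] at weak coupling or on the one dimensional lattice, and its equivalence with mixing conditions was shown in [Y]. Bauerschmidt and Dagallier [B-D1] proved it for the lattice $\varphi^4$ model whenever the susceptibility is finite, by combining the Polchinski flow criterion of [B-B] with the correlation inequality of Ding, Song and Sun [D-S-S]; see [B-D2] for the Ising model. Their constant diverges at the critical point, as it must. For mean field particle systems, Log-Sobolev inequalities are related to {\L}ojasiewicz inequalities for the free energy in [Mo]. We are not aware of an earlier inequality of Log-Sobolev type with a volume independent constant at the critical point of a lattice ferromagnet.

The exponent $4/3$ has a simple origin. Applied to exponentials of the total spin, LS$_q$ bounds the magnetisation in a field $h$ by $Ch^{q-1}$. Above the upper critical dimension the critical magnetisation is of order $h^{1/3}$ for small $h$, while for large $h$ it is of order $h^{1/(p-1)}$. Our main theorem says that, under its hypotheses, these two tests are the only obstructions.

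We decompose the entropy by stochastic localisation ([E], [C-E], [E-M], [B-B-D]), and as in [B-D1] we control covariances by [D-S-S]. At the critical point the resulting bound diverges, and two further steps are needed. First, we truncate the drift at a level dictated by the critical isotherm, and show that the discarded part accounts for at most half of the entropy. Second, we observe block averages of the spins instead of single spins, with blocks that grow so slowly that the system stays ferromagnetic. This makes the susceptibility at time $t$ at most $(1+o(1))/t$. The constant $1$ matters, since any larger constant would lead to an exponent below $4/3$. The second step is a ferromagnetic version of the momentum dependent mass of [W].

We work in the following setting.

\textit{The phase and the couplings.} For an integer $N\ge2$ let
\begin{equation}\label{phase}
\phi(x)=\frac a2x^2+\sum_{n=2}^N\lambda_nx^{2n},\qquad a\in\R,\quad\lambda_n\ge0,\quad\lambda_N>0 .
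\end{equation}
We put $p=2N$, $p'=\frac p{p-1}$ and $\bar\lambda=\sum_n\lambda_n$. The $\lambda_n$ are fixed, and $a$ plays the role of the temperature. The couplings $J:\Z^d\to[0,\infty)$ are even, with $J(0)=0$ and $|J|=\sum_iJ(i)<\infty$, and their support generates $\Z^d$.

\textit{The local specification.} For $\Lambda\subset\subset\Z^d$ and $h\in\R^\Lambda$ let
$$\E^{\Lambda,h}(dx)=\frac{e^{-H(x)}dx}{Z},\qquad H(x)=\sum_{i\in\Lambda}\big(\phi(x_i)-h_ix_i\big)-\frac12\sum_{i,j\in\Lambda}J(i-j)x_ix_j .$$
A boundary condition $\omega$ corresponds to $h_i=\sum_{j\notin\Lambda}J(i-j)\omega_j$. Hence bounds which are uniform in $h$ are uniform in the boundary conditions.

\textit{Correlation inequalities.} We write $\av{F;F'}=\av{FF'}-\av F\av{F'}$. The following hold for every finite system with nonnegative couplings and with phases of the form \eqref{phase}, which may depend on the site. The subscript denotes the field.

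\textbf{(C1)} (Griffiths, see [Gi], [Sy]) Let $h\ge0$. Let $F,F'$ be products of functions of the form $f(|x_i|)$ or $\mathrm{sgn}(x_i)f(|x_i|)$, with $f\ge0$ nondecreasing and of polynomial growth. Then $\av F_h\ge0$ and $\av{F;F'}_h\ge0$.

\textbf{(C2)} (FKG) $\av{x_i;x_j}_h\ge0$ for every $h$.

\textbf{(C3)} (Ding--Song--Sun) $\av{x_i}_{h+\theta}-\av{x_i}_{h-\theta}\le2\av{x_i}_\theta$ for every $h$ and every $\theta\ge0$. In particular $\av{x_i;x_j}_h\le\av{x_ix_j}_0$.

For $p=4$, (C3) is [D-S-S, Theorem 1.1 and Remark 1.5]. It was recently extended, in [A-B-B-D] and in [Ho], to even phases whose derivative is convex on $[0,\infty)$. This includes \eqref{phase}.

\textit{The Gibbs measure and the critical point.} By (C1), the following limits as $\Lambda\uparrow\Z^d$ are increasing; here $h\ge0$ is a constant field:
$$G_a(i-j)=\lim\E^{\Lambda,0}(x_ix_j),\qquad M(a,h)=\lim\E^{\Lambda,h}(x_0).$$
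The susceptibility is $\chi(a)=\sum_iG_a(i)$, and the critical point is $a_c=\inf\{a:\chi(a)<\infty\}$. All moments of $\E^{\Lambda,0}$ increase with $\Lambda$ and are dominated by Gaussian moments (see \eqref{gauss}). So $\E^{\Lambda,0}$ converges weakly to a measure $\nu_a$, the infinite volume Gibbs measure with free boundary conditions.

\textit{The $q$ Log-Sobolev Inequality.} Test functions are bounded $C^1$ functions of finitely many spins with bounded gradient, and $\nabla_i=\partial/\partial x_i$. We put $\Ent_\mu(f)=\mu(f\log\frac f{\mu f})$. For $q\in(1,2]$, a measure $\mu$ satisfies LS$_q$ with constant $\mathfrak C$ if for all test functions
$$\Ent_\mu(|f|^q)\le\mathfrak C\sum_i\mu|\nabla_if|^q .$$

\begin{rem}\label{basic}
We will use the following standard bounds. Uniformly for $a$ bounded from below,
\begin{equation}\label{apriori}
G_a(0)\le C,\qquad M(a,h)\le\min\{\chi(a)h,\ C(1+h)^{1/(p-1)}\}.
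\end{equation}
The bound $\chi h$ follows from (C3). For the other two, let $S=\max_i\E^{\Lambda,h}x_i^2$. Integration by parts at a maximising site gives $aS+p\lambda_NS^N\le1+|J|S+h\sqrt S$. Moreover
\begin{equation}\label{chi}
a-|J|\le\chi(a)^{-1}\le a-a_c\qquad\text{for }a\ge a_c .
\end{equation}
To see this, let $\chi^\Lambda$ be the largest row sum of the matrix $\E^{\Lambda,0}(x_ix_j)$. Integration by parts and (C1) give $a\chi^\Lambda\le1+|J|\chi^\Lambda$. The Lebowitz inequality $\av{x_ix_j;x_k^2}_0\le2\av{x_ix_k}_0\av{x_kx_j}_0$, a case of \eqref{gauss}, shows that $1/\chi^\Lambda$, and hence $1/\chi$, is $1$-Lipschitz in $a$. In particular $\chi(a_c)=\infty$ when $a_c$ is finite.
\end{rem}

\section{The Main Result}

\noindent\textbf{Hypotheses.} We will use two assumptions.

\medskip
\noindent\textbf{(H1)}: There are $\sigma\in(0,d/2)$ and $C$ such that $\hat G_a(k)\le C|k|^{-\sigma}$ for all $a>a_c$ and $k\in[-\pi,\pi]^d$.

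\medskip
\noindent\textbf{(H2)}: There are $\gamma\in(0,d-2\sigma)$ and $C$ such that $J(i)\ge e^{-C|i|^\gamma}$ for all $i\ne0$.

\medskip
Hypothesis (H1) implies the bubble condition
\begin{equation}\label{bubble}
B:=\sup_{a>a_c}\|G_a\|_2^2<\infty .
\end{equation}
In turn \eqref{bubble} implies $a_c>-\infty$, since $G_a(0)\ge\E^{\{0\},0}x_0^2\to\infty$ as $a\to-\infty$.

\begin{rem}\label{examples}
The nearest neighbour couplings and, for $\alpha>0$, the couplings $|i|_1^{-d-\alpha}$ and $e^{-\alpha|i|_1}$ are reflection positive. For these, and for every phase, the infrared bound of [F-S-S] and [F-I-L-S] (see also [Bi]) gives
\begin{equation}\label{IR}
\hat G_a(k)\le\big(|J|-\hat J(k)\big)^{-1},\qquad a>a_c .
\end{equation}
The bound is proved on tori, and it passes to $G_a$ as follows. For finite $S\ni0$ put
$$\beta_S=\sum_{i\in S,\,j\notin S}\E^{S,0}(x_0x_i)J(i-j).$$
If $\chi(a)<\infty$, then $\beta_S\to0$ as $S\uparrow\Z^d$. By the Simon--Lieb inequality [B-F-S1], the upper limit of the torus susceptibilities is at most $\chi(a)/(1-\beta_S)$. By (C1), the lower limit of the torus two-point functions is at least $G_a$. So they converge to $G_a$ in $\ell^1$.

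Consequently (H1) and (H2) hold, for every phase \eqref{phase}, in the following cases:
\begin{itemize}
\item $J(i)=|i|_1^{-d-\alpha}$ with $d>2\min\{\alpha,2\}$, where $\sigma=\min\{\alpha,2\}$;
\item $J(i)=e^{-\alpha|i|_1}$ with $d\ge6$, where $\sigma=2$ and $\gamma=1$.
\end{itemize}
The first case includes all $\alpha>0$ when $d\ge5$, and $\alpha<\frac12$ on the one dimensional lattice.
\end{rem}

We state the result as a modified Log-Sobolev inequality, in the spirit of [G-G-M]. We say that $\mu$ satisfies LS$(\Psi)$ if, for all test functions with $\inf f>0$,
$$\Ent_\mu(f)\le\sum_i\mu\big(f\,\Psi(\nabla_i\log f)\big).$$
If $\Psi(y)\le C|y|^q$, this implies LS$_q$ with constant $Cq^q$: apply it to $(f^2+\epsilon)^{q/2}$ and let $\epsilon\to0$.

\begin{theorem}\label{main}
Assume (H1) and (H2). There is a constant $C$ such that, for all $a\ge a_c$, $\Lambda\subset\subset\Z^d$ and $h\in\R^\Lambda$, the measures $\E^{\Lambda,h}$ and $\nu_a$ satisfy LS$(\Psi)$ with
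$$\Psi(y)=C\min\{\chi(a)y^2,\ |y|^{4/3},\ |y|^{p'}\},$$
where the first entry is omitted at $a=a_c$. In particular they satisfy LS$_q$ for every $q\in[p',\frac43]$, with a constant independent of $a\ge a_c$, $\Lambda$ and $h$.
\end{theorem}

This range of $q$ cannot be enlarged.

\begin{theorem}\label{optimal}
Let $d$ and $J$ be arbitrary, with $a_c>-\infty$. If $\nu_{a_c}$ satisfies LS$_q$, then $p'\le q\le\frac43$.
\end{theorem}

Thus the critical $\varphi^4$ measure, under (H1) and (H2), satisfies LS$_q$ for the single value $q=\frac43$. Hypothesis (H2) excludes couplings of finite range. For nearest neighbour couplings we prove a weaker statement.

\begin{theorem}\label{nn}
Let $d\ge5$, $J(i)=\one_{|i|_1=1}$ and $1<q<\frac43$. There is $\lambda_*=\lambda_*(d,N,q)>0$ such that, if $\bar\lambda\le\lambda_*$, the measures $\E^{\Lambda,h}$ and $\nu_a$ satisfy LS$(\Psi)$ with
$$\Psi(y)=C\big(|y|^q\one_{|y|\le1}+|y|^{p'}\one_{|y|>1}\big),$$
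where $C$ is independent of $a\ge a_c$, $\Lambda$ and $h$. If also $q\ge p'$, which requires $p\ge6$, they satisfy LS$_q$ with a uniform constant.
\end{theorem}

Theorem \ref{optimal} is proved in Section 6. The other two theorems follow from three propositions, for which we need a definition.

Let $Q^{(n)}$ be convolution on $\Z^d$ with the uniform probability on $\{0,\dots,2^n-1\}^d$. A \emph{scheme} is a sequence $\infty=t_0>t_1\ge t_2\ge\dots$ tending to $0$. For $t>0$ we set
$$Q_t=Q^{(n)}\ \text{ if }t_{n+1}\le t<t_n,\qquad K_t=Q_t^*Q_t,\qquad R_t=\int_0^tK_s\,ds,$$
and we identify convolution operators with their kernels. The \emph{trivial} scheme has $t_1=0$, so that $Q_t=I$. Since a dyadic cube is a disjoint union of translates of any smaller one,
\begin{equation}\label{nested}
Q_t=A_{t,s}Q_s\quad\text{for }s\ge t,
\end{equation}
where $A_{t,s}$ is convolution with a probability. The scheme is \emph{admissible} if $R_t(i)\le J(i)$ for all $t$ and all $i\neq0$. In that case, adding $\frac12(x,R_tx)$ to $H$ produces a translation invariant ferromagnet, with couplings $J(i)-R_t(i)$ and with $a+R_t(0)$ in place of $a$. We call it the \emph{model at time $t$} and denote its susceptibility by $\chi_t$. By (C1) its correlations in a nonnegative field decrease with $t$. Since $\sum_iR_t(i)=t$, the first inequality of \eqref{chi} gives
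\begin{equation}\label{larget}
\chi_t^{-1}\ge t+a-|J| .
\end{equation}

\begin{proposition}\label{criterion}
Let $a>a_c$ and fix an admissible scheme. Let $b,r$ be positive measurable functions on $(0,\infty)$ such that
$$\limsup_{s\to\infty}\frac1s\exp\int_t^s\chi_{t'}\,dt'\le b(t),\qquad M(a,16ty)\le\frac y8\quad\text{for all }y>r(t).$$
Then every $\E^{\Lambda,h}$ satisfies LS$(\Phi)$ with
$$\Phi(y)=4\int_0^\infty\min\{b(t)^2y^2,\ r(t)b(t)|y|\}\,dt .$$
\end{proposition}

\begin{proposition}\label{flow}
Let $a>a_c$. For every admissible scheme,
$$\chi_t^{-1}\ge\chi(a)^{-1}+t\big(1-\kappa\|Q_tG_a\|_2^2\big).$$
Here $\kappa=C\bar\lambda$, and $C$ depends only on $N$ and on an upper bound for $G_a(0)$.
\end{proposition}

\begin{proposition}\label{isotherm}
Assume \eqref{bubble}. There is a constant $D$ such that
$$M(a,h)\le D\min\{h^{1/3},h^{1/(p-1)}\}\qquad\text{for all }a\ge a_c,\ h\ge0 .$$
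\end{proposition}

These are proved in Sections 3, 4 and 5. For spins in the Griffiths--Simon class, which contains the case $p=4$, the exponent $1/3$ is due to Aizenman and Fern\'andez ([A-F1], [A-F2]). We give a different proof, which applies to all phases \eqref{phase}.

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{main}.}} It is enough to treat $\E^{\Lambda,h}$ for $a>a_c$. The case $a=a_c$ then follows by continuity in finite volume, and the statement for $\nu_a$ by weak convergence. No constant below depends on $a$.

For $n\ge1$ put $t_n=\exp(-C_12^{n\gamma})$. By (H2) we may fix $C_1$ so large that $t_n\le J(i)$ whenever $0<|i|_\infty<2^n$. The kernel of $Q^{(n)*}Q^{(n)}$ is at most $2^{-nd}\one_{|i|_\infty<2^n}$. Hence for $i\ne0$
$$R_t(i)\le\sum_{n\ge1:\,2^n>|i|_\infty}t_n2^{-nd}\le J(i),$$
and the scheme is admissible. The symbol of $Q^{(n)}$ is bounded in modulus by $\prod_j\min\{1,\pi2^{-n}|k_j|^{-1}\}$. So (H1), the Plancherel identity and a change of scale give
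$$\|Q^{(n)}G_a\|_2^2\le C2^{-n(d-2\sigma)}\int_{\R^d}|k|^{-2\sigma}\prod_j\min\{1,\pi^2k_j^{-2}\}\,dk\le C2^{-n(d-2\sigma)}.$$
Let $\epsilon_t=\kappa\sup_{a>a_c}\|Q_tG_a\|_2^2$. Then $\epsilon_t\to0$ as $t\to0$, and since $\gamma<d-2\sigma$,
$$\int_0^1\epsilon_t\frac{dt}t\le C+C\sum_{n\ge1}2^{-n(d-2\sigma)}2^{n\gamma}<\infty .$$

Write $\chi=\chi(a)$ and fix $t_*\in(0,1]$ such that $\epsilon_t\le\frac12$ for $t\le t_*$. Proposition \ref{flow} gives
$$\chi_t\le\frac1{t+\chi^{-1}}+\frac{2\epsilon_t}t\quad(t\le t_*),\qquad\chi_t\le\frac2{t_*}\quad(t\ge t_*).$$
By \eqref{larget} and \eqref{chi} we also have $\chi_t^{-1}\ge t+\chi^{-1}-(|J|-a_c)$, which we use for large $t$. Together these bounds give
$$\int_0^\infty\Big(\chi_t-\frac1{t+\chi^{-1}}\Big)_+dt\le C .$$
Therefore we may take $b(t)=C/(t+\chi^{-1})$ in Proposition \ref{criterion}. At once $\Phi(y)\le C\chi y^2$.

Now let $q\in[p',\frac43]$. Proposition \ref{isotherm} gives $M(a,h)\le Dh^{q-1}$ for all $h$, so we may take $r(t)=Ct^{(q-1)/(2-q)}$. Splitting the integral at $t=|y|^{2-q}$, we find
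\begin{equation}\label{integral}
\int_0^\infty\min\big\{t^{-2}y^2,\ t^{\frac{q-1}{2-q}-1}|y|\big\}\,dt=\frac{|y|^q}{q-1}.
\end{equation}
The minimum of two permitted functions $r$ is again permitted. Using $q=\frac43$ and $q=p'$ together, that is $r(t)=C\min\{t^{1/2},t^{1/(p-2)}\}$, we obtain $\Phi\le\Psi$. \qed

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{nn}.}} Again let $a>a_c$. Put $\rho=\frac2q-\frac12\in(1,\frac32)$. By \eqref{IR}, $B$ and $G_a(0)$ are bounded in terms of $d$ alone, so we can choose $\lambda_*$ such that $1-\kappa B\ge1/\rho$. For the trivial scheme, Proposition \ref{flow} gives $\chi_t\le\rho/t$. With \eqref{larget} this allows $b(t)=C\max\{t^{-\rho},t^{-1}\}$, and we take $r$ as in the previous proof.

By \eqref{integral}, the times $t\ge1$ contribute at most $C\min\{|y|^{4/3},|y|^{p'}\}$ to $\Phi(y)$. The times $t\le1$ contribute at most
$$C\int_0^1\min\{t^{-2\rho}y^2,\ t^{1/2-\rho}|y|\}\,dt\le C\min\{|y|^{4/(2\rho+1)},|y|\}.$$
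Here we used $\rho<\frac32$ and, for the first entry, split the integral at $t=|y|^{2/(2\rho+1)}$. Since $4/(2\rho+1)=q$, the theorem follows. \qed

\medskip
At the critical point, Theorem \ref{main} replaces exponential relaxation by a power law. The rate for the magnetisation is that of the Landau equation $\dot m=-m^3$.

\begin{corollary}\label{dynamics}
Assume (H1) and (H2), and let $a\ge a_c$ and $\mu=\E^{\Lambda,h}$. Let $f_t\mu$ be the law at time $t$ of the diffusion with generator $\Delta-\nabla H\cdot\nabla$ on $\R^\Lambda$, started from any law. Then, with $C$ independent of $a,\Lambda,h$ and of the initial law,
$$\frac1{|\Lambda|}\Ent_\mu(f_t)\le\frac C{t^2},\qquad\frac1{|\Lambda|}\sum_{i\in\Lambda}|\mu(f_tx_i)-\mu(x_i)|\le\frac C{\sqrt t}.$$
\end{corollary}

\begin{proof}
By lower semicontinuity of the entropy, we may assume for the first bound that $f_0$ is a smooth test function with $\inf f_0>0$. Then so is $f_t$, because the Hessian of $H$ is bounded from below. Let $\eta(t)=|\Lambda|^{-1}\Ent_\mu(f_t)$, so that $-\eta'=|\Lambda|^{-1}\sum_i\mu(f_t|\nabla_i\log f_t|^2)$. Theorem \ref{main} and H\"older's inequality give $\eta\le C(-\eta')^{2/3}$, whence $\eta\le Ct^{-2}$.

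Denote the second quantity by $\bar u$. The entropy inequality, Lemma \ref{laplace} below and Proposition \ref{isotherm} give $s\bar u\le\eta+2Ds^{4/3}$ for every $s>0$. Take $s=t^{-3/2}$.
\end{proof}

\section{Proof of Proposition \ref{criterion}}

We first convert the magnetisation in a constant field into a bound on Laplace transforms in arbitrary fields. Put $\mathcal P(s)=\int_0^sM(a,h)\,dh$. This function is increasing and convex, and $\mathcal P(s)\le sM(a,s)$.

\begin{lemma}\label{laplace}
Let $a\in\R$, and let $\mu'$ be the measure in $\Lambda$ of the model at some time $t\ge0$, with an arbitrary field. Then for every $\theta\in\R^\Lambda$
$$\log\mu'\big(e^{(\theta,x-\mu'x)}\big)\le2\sum_i\mathcal P(|\theta_i|).$$
\end{lemma}

\begin{proof}
Let $m_i(\cdot)$ be the mean of $x_i$ in this model as a function of the field, and let $h$ be the field of $\mu'$. Write $|\theta|=(|\theta_i|)_i$. By (C2) and (C3), for $s\ge0$,
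$$|m_i(h+s\theta)-m_i(h)|\le m_i(h+s|\theta|)-m_i(h-s|\theta|)\le2m_i(s|\theta|).$$
Multiply by $|\theta_i|$, sum over $i$ and integrate over $s\in[0,1]$. This bounds the left hand side of the lemma by $2\log\av{e^{(|\theta|,x)}}_0$. Now put $\theta^s_i=\min\{|\theta_i|,s\}$. By (C1),
$$\frac d{ds}\log\av{e^{(\theta^s,x)}}_0=\sum_{i:|\theta_i|>s}m_i(\theta^s)\le\sum_{i:|\theta_i|>s}M(a,s),$$
and it remains to integrate over $s>0$.
\end{proof}

Fix $\mu=\E^{\Lambda,h}$ and a test function $f$ with $\inf f>0$ and $\mu f=1$. Vectors in $\R^\Lambda$ are extended by zero to $\Z^d$. Under a probability $\mathbf P_0$, let $X$ have law $\mu$, and let $\mathsf B=(\mathsf B^i)_{i\in\Z^d}$ be independent standard Brownian motions, independent of $X$. Put $\mathbf P=f(X)\mathbf P_0$, and write $\mathbf E_0$ and $\mathbf E$ for the two expectations. Let $\F_t$ be the filtration of
$$Y_t=\int_0^tQ_sX\,ds+\mathsf B_t .$$
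Since $Y_t/t\to X$, the variable $X$ is $\F_\infty$-measurable. By the formulas of Girsanov and Bayes, the law of $X$ given $\F_t$ under $\mathbf P_0$ is
$$\mu_t(dx)\propto\exp\Big\{\int_0^t(Q_sx,dY_s)-\frac12(x,R_tx)\Big\}\mu(dx).$$
This is the model at time $t$ with a random field. Under $\mathbf P$ the conditional law is $\pi_t=f\mu_t/F_t$, where $F_t=\mu_t(f)$ is the density of $\mathbf P$ with respect to $\mathbf P_0$ on $\F_t$. Let $\Sigma_t$ be the covariance matrix of $\mu_t$, and define
$$u_t=\pi_t(x)-\mu_t(x),\qquad v_t=Q_tu_t,\qquad\mathcal E(t)=\mathbf E\|v_t\|_2^2,\qquad g=\nabla\log f(X).$$
The innovation process $W_t=Y_t-\int_0^tQ_s\pi_s(x)ds$ is an $\F_t$-Brownian motion under $\mathbf P$, and the filtering equations (see [L-S]) read
\begin{equation}\label{filter}
d\log F_t=(v_t,dW_t)+\tfrac12\|v_t\|_2^2dt,\qquad d\mu_t(x)=\Sigma_tQ_t^*(dW_t+v_tdt).
\end{equation}
We have $F_0=1$, and $\log F_t\to\log f(X)$ boundedly. Hence
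\begin{equation}\label{entropy}
\mathbf E\log\frac{F_T}{F_t}=\frac12\int_t^T\mathcal E(s)ds,\qquad\Ent_\mu(f)=\frac12\int_0^\infty\mathcal E(s)ds<\infty .
\end{equation}
We treat the small and the large coordinates of $v_t$ separately.

\begin{lemma}\label{small}
For every $t>0$,
$$\mathbf E\sum_iv_{t,i}^2\one_{|v_{t,i}|\le r(t)}\le4\,\mathbf E\sum_i\min\{b(t)^2g_i^2,\ r(t)b(t)|g_i|\}.$$
\end{lemma}

\begin{proof}
In this proof $K_s$ and $R_s$ are restricted to $\Lambda\times\Lambda$. Integrating by parts under $\pi_s$ and under $\mu_s$, and subtracting, we get
$$R_su_s=\pi_s(\nabla\log f)-\pi_s(\nabla H)+\mu_s(\nabla H).$$
The measures $\mathbf P$ and $\mathbf P_0$ have bounded densities with respect to each other. So, by martingale convergence, the right hand side tends to $g$ in $L^2$ as $s\to\infty$. Since $R_s/s\to I$, it follows that $su_s\to g$ in $L^2$.

The process $\pi_s(x)$ is a $\mathbf P$-martingale. By \eqref{filter}, $u_s+\int_0^s\Sigma_{s'}K_{s'}u_{s'}ds'$ is therefore a square integrable martingale. Define matrices $\Gamma_{t,s}$ for $s\ge t$ by $\partial_s\Gamma_{t,s}=\Gamma_{t,s}\Sigma_sK_s$ and $\Gamma_{t,t}=I$. By (C2), (C3) and (C1), the symmetric matrix $\Sigma_s$ has nonnegative entries and row sums at most $\chi_s$. Also $K_s$ is a contraction of $\ell^1$ and of $\ell^2$. So the norm of $\Gamma_{t,s}$ on both spaces is at most $\exp\int_t^s\chi_{t'}dt'$. The process $s\mapsto\Gamma_{t,s}u_s$ is a martingale, and thus
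$$u_t=\mathbf E\big[s^{-1}\Gamma_{t,s}\,su_s\,\big|\,\F_t\big].$$
Take a weak-$*$ limit point $\Gamma$ in $L^\infty(\mathbf P)$ of $s^{-1}\Gamma_{t,s}$ as $s\to\infty$. Its norm on $\ell^1$ and on $\ell^2$ is almost surely at most $b=b(t)$, and $u_t=\mathbf E[\Gamma g|\F_t]$.

Write $r=r(t)$ and $g=g'+g''$, where $g_i'=g_i\one_{|g_i|\le r/b}$. Accordingly $v_t=v'+v''$, with
$$\mathbf E\|v'\|_2^2\le b^2\,\mathbf E\|g'\|_2^2,\qquad\mathbf E\|v''\|_1\le b\,\mathbf E\|g''\|_1 .$$
By considering which of $|v_i'|$ and $|v_i''|$ is larger, we see that $v_{t,i}^2\one_{|v_{t,i}|\le r}\le4(v_i')^2+2r|v_i''|$. The lemma follows.
\end{proof}

The next lemma says that large coordinates at time $t$ force a production of entropy at later times.

\begin{lemma}\label{large}
For every $t>0$,
$$\mathbf E\sum_iv_{t,i}^2\one_{|v_{t,i}|>r(t)}\le\frac2{15t}\int_t^{16t}\mathcal E(s)ds .$$
\end{lemma}

\begin{proof}
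Let $\theta_i=15t\,v_{t,i}\one_{|v_{t,i}|>r(t)}$. This vector is finitely supported and $\F_t$-measurable. By \eqref{nested}, the $\F_{16t}$-measurable variable
$$\xi=\frac1{15t}\int_t^{16t}(A_{t,s}^*\theta,dY_s)$$
equals $(\theta,Q_tX)+\zeta$. Given $\F_t$, under both $\mathbf P$ and $\mathbf P_0$, the variable $\zeta$ is a centred Gaussian independent of $X$, with variance at most $\|\theta\|_2^2/(15t)$. Jensen's inequality gives $\sum_i\mathcal P(|(Q_t^*\theta)_i|)\le\sum_i\mathcal P(|\theta_i|)$. Apply the entropy inequality conditionally on $\F_t$, and then Lemma \ref{laplace} to $\mu_t$:
\begin{align*}
\mathbf E\Big[\log\frac{F_{16t}}{F_t}\Big|\F_t\Big]&\ge\mathbf E[\xi|\F_t]-\log\mathbf E_0[e^\xi|\F_t]\\
&\ge(\theta,v_t)-\frac{\|\theta\|_2^2}{30t}-2\sum_i|\theta_i|M(a,|\theta_i|).
\end{align*}
When $\theta_i\ne0$, the definition of $r$ gives $M(a,|\theta_i|)\le|v_{t,i}|/8$. So the right hand side is at least
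$$\Big(1-\frac12-\frac14\Big)15t\sum_iv_{t,i}^2\one_{|v_{t,i}|>r(t)}.$$
Take expectations and use \eqref{entropy}.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{criterion}.}} Add the two lemmata and integrate over $t$. By Fubini's theorem,
$$\int_0^\infty\mathcal E(t)dt\le\mathbf E\sum_i\Phi(g_i)+\frac{2\log16}{15}\int_0^\infty\mathcal E(s)ds .$$
The integral is finite and $\frac{2\log16}{15}<\frac12$. Hence \eqref{entropy} gives $\Ent_\mu(f)\le\mathbf E\sum_i\Phi(g_i)$, which is LS$(\Phi)$. \qed

\section{Proof of Proposition \ref{flow}}

We use the random walk representation of Brydges, Fr\"ohlich and Spencer [B-F-S1]. Lemma \ref{pair} below is a version, in an external field, of the first order skeleton inequality of [B-F-S2].

In this section $\Lambda$ is finite, $G=G_a$ is summable, and $h\ge0$ is a constant field such that
$$m:=M(a,h)\le1 .$$
We allow the phase at site $i$ to be $\phi(x)+\frac12w_ix^2$ with $w_i\ge0$, and we write it as $P_i(x^2)$. The quantities $G$ and $m$ always refer to the infinite system with $w=0$. The support of $J$ need not generate $\Z^d$ here. Constants $C$ depend only on $N$, on an upper bound for $G(0)$, and on the order of the moment concerned.

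For $\tau\in[0,\infty)^\Lambda$, the \emph{shifted system} has phases $P_i(x^2+2\tau_i)$. Let $\av\cdot_h^\tau$ and $Z_h^\tau$ be its expectation and partition function, and omit $\tau$ when it is zero. Put
$$z_h(\tau)=\frac{Z_h^\tau}{Z_h},\qquad m_i^\tau=\av{x_i}_h^\tau,\qquad\delta^\tau F=\av F_h^\tau-\av F_0^\tau,\qquad\Xi(\tau)=\log\frac{z_0(\tau)}{z_h(\tau)} .$$
Up to a term independent of $x$,
\begin{equation}\label{shift}
\partial_sP_i(x^2+2s)=\sum_{n=1}^{N-1}c_n(s)x^{2n},\qquad0\le c_n(s)\le C\bar\lambda(1+s)^{N-2}.
\end{equation}
So by (C1) all moments decrease in $\tau$. In particular $m_i^\tau\le m$ and $\av{x_ix_j}_0^\tau\le G(i-j)$. Moreover
\begin{equation}\label{Xi}
\partial_{\tau_k}\Xi=\sum_nc_n(\tau_k)\,\delta^\tau(x_k^{2n})\ge0,
\end{equation}
and therefore $z_h\le z_0$.

Give a path $i=\omega_0,\dots,\omega_n=j$ in $\Lambda$ the weight $\prod_lJ(\omega_l-\omega_{l-1})$, and give its $n+1$ holding times the Lebesgue measure on $(0,\infty)^{n+1}$. Summing over all paths, let $\W_{ij}$ be the resulting measure of the vector $\tau$ of total times spent at each site. The integration by parts formula of [B-F-S1], applied to $Fe^{h\sum x_j}$ with $F$ a polynomial, is
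\begin{equation}\label{walk}
\av{x_iF}_h=\sum_j\int z_h(\tau)\av{\nabla_jF+hF}_h^\tau\,\W_{ij}(d\tau).
\end{equation}
Put $T(i,j)=\int z_h\,d\W_{ij}$. Then $m_i=h\sum_jT(i,j)$, and $T(i,j)\le\int z_0\,d\W_{ij}=\av{x_ix_j}_0\le G(i-j)$. If $F$ has nonnegative coefficients, \eqref{walk} and monotonicity in $\tau$ give the Gaussian inequality
\begin{equation}\label{gauss}
\av{x_i;F}_h\le\sum_j\av{x_ix_j}_0\av{\nabla_jF}_h .
\end{equation}
All of this applies equally to each shifted system. In particular
\begin{equation}\label{sub}
\begin{aligned}
\int z_h(\tau+\tau')\W_{ij}(d\tau')&\le z_h(\tau)G(i-j),\\
h\sum_j\int z_h(\tau+\tau')\W_{ij}(d\tau')&\le z_h(\tau)\,m .
\end{aligned}
\end{equation}
Finally, cutting a path at $n$ marked times gives
\begin{equation}\label{split}
\tau_{k_1}\cdots\tau_{k_n}\W_{ij}=\sum_{\varsigma}\W_{ik_{\varsigma(1)}}*\W_{k_{\varsigma(1)}k_{\varsigma(2)}}*\dots*\W_{k_{\varsigma(n)}j},
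\end{equation}
where the sum is over the permutations of $\{1,\dots,n\}$.

\begin{lemma}\label{moments}
For all $n\ge1$, $k$ and $\tau$,
$$\av{x_k^{2n}}_h^\tau\le C,\qquad\av{x_k^{2n-1}}_h^\tau\le Cm,\qquad\delta^\tau(x_k^{2n})\le Cm^2 .$$
\end{lemma}

\begin{proof}
By \eqref{gauss}, $\av{x_k^{l}}\le m\av{x_k^{l-1}}+(l-1)G(0)\av{x_k^{l-2}}$ in each shifted system. This gives the first two bounds by induction. We prove the third by induction on $n$, for all shifted systems at once, starting from the trivial case $n=0$. We write the step for the unshifted system. Use \eqref{walk} with $F=x_k^{2n-1}$, and then $z_h\le z_0$ and the induction hypothesis:
$$\av{x_k^{2n}}_h\le(2n-1)\int z_0(\tau)\big(\av{x_k^{2n-2}}_0^\tau+Cm^2\big)\W_{kk}(d\tau)+Cm^2 .$$
By \eqref{walk} at zero field, the right hand side is at most $\av{x_k^{2n}}_0+Cm^2$.
\end{proof}

\begin{lemma}\label{pair}
There is $\kappa=C\bar\lambda$ such that, for all $i,j\in\Lambda$,
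\begin{align}
T(i,j)&\ge\av{x_ix_j}_0-\kappa m^2(G*G)(i-j),\label{pair1}\\
\delta(x_ix_j)&\ge m_im_j-\kappa m^2(G*G)(i-j).\label{pair2}
\end{align}
\end{lemma}

\begin{proof}
Put $\psi(s)=s+s^{N-1}$. By \eqref{gauss} and Lemma \ref{moments}, $\av{x_j;x_k^{2n}}_h^\tau\le CmG(j-k)$. Integrate this bound and \eqref{Xi} along the segment from $0$ to $\tau$, using \eqref{shift} and Lemma \ref{moments}:
$$m_j-m_j^\tau\le C\bar\lambda m\sum_kG(j-k)\psi(\tau_k),\qquad\Xi(\tau)\le C\bar\lambda m^2\sum_k\psi(\tau_k).$$
Next apply \eqref{split}, and integrate the pieces of the path from the last to the first by \eqref{sub}:
$$\int\psi(\tau_k)z_0\,d\W_{ij}\le CG(i-k)G(k-j),\qquad h\sum_l\int\psi(\tau_k)z_h\,d\W_{il}\le CG(i-k)\,m .$$
Since $z_h\ge z_0(1-\Xi)$, we obtain \eqref{pair1}. By \eqref{walk},
$$\av{x_ix_j}_h=T(i,j)+m_im_j-h\sum_l\int(m_j-m_j^\tau)z_h\,d\W_{il}.$$
The subtracted term is at most $C\bar\lambda m^2(G*G)(i-j)$. This gives \eqref{pair2} after increasing $\kappa$.
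\end{proof}

\noindent\textit{\textbf{Proof of Proposition \ref{flow}.}} Apply \eqref{pair2} to the model at time $t$, with $w=0$. Its two-point function is at most $G$, and its magnetisation is at most $\chi_th$. Let $\mathcal M=\sum_{k\in\Lambda}x_k$ and $\chi_{t,i}^\Lambda=\av{x_i\mathcal M}_0$. Dividing by $h^2$ and letting $h\to0$, we get
\begin{equation}\label{zero}
\tfrac12\av{x_ix_j;\mathcal M^2}_0\ge\chi_{t,i}^\Lambda\chi_{t,j}^\Lambda-\kappa\chi_t^2(G*G)(i-j).
\end{equation}
The function $S_\Lambda(t)=|\Lambda|^{-1}\av{\mathcal M^2}_0$ is absolutely continuous, with
$$-S_\Lambda'(t)=\frac1{2|\Lambda|}\sum_{i,j\in\Lambda}K_t(i-j)\av{x_ix_j;\mathcal M^2}_0\ge0 .$$
Let $\Lambda\uparrow\Z^d$ through cubes. By (C1), $\chi^\Lambda_{t,i}\le\chi_t$, and $\chi_{t,i}^\Lambda\to\chi_t$ as the distance from $i$ to $\Lambda^c$ grows. Hence $S_\Lambda(t)\to\chi_t$. Since $\sum_iK_t(i)(G*G)(i)=\|Q_tG\|_2^2$, \eqref{zero} and Fatou's lemma give
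$$\chi_s-\chi_t\ge\int_s^t\chi_{t'}^2\big(1-\kappa\|Q_{t'}G\|_2^2\big)dt'\qquad(s<t).$$
Thus the nondecreasing function $1/\chi_t$ has derivative at least $1-\kappa\|Q_tG\|_2^2$ almost everywhere. Its increments dominate the integral of its derivative, and $\|Q_tG\|_2$ is nondecreasing in $t$ by \eqref{nested}. The proposition follows. \qed

\section{Proof of Proposition \ref{isotherm}}

We keep the notation of Section 4, including the assumption $m\le1$. We assume \eqref{bubble} and $a_c<a\le a_c+1$. Constants may now depend on $J$ and on the $\lambda_n$, but not on $a$, $h$, $\Lambda$ or $w$.

The function $\bar G=\sup_{a>a_c}G_a$ belongs to $\ell^2$, so $\bar G*\bar G$ tends to zero at infinity. Fix $e\in\Z^d$ with $\kappa(\bar G*\bar G)(e)\le\frac14$. Fix also distinct points $0=e_0,e_1,\dots,e_l=e$ whose successive differences lie in the support of $J$. We call $k$ \emph{interior} if $k+e_0,\dots,k+e_l$ all belong to $\Lambda$. The first lemma transfers \eqref{pair2} from a distant pair of sites to a single site.

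\begin{lemma}\label{local}
There is $c>0$ such that, for $w\in[0,1]^\Lambda$ and every interior $k$,
$$\delta(x_k^2)\ge c\big(m_km_{k+e}-\tfrac12m^2\big).$$
\end{lemma}

\begin{proof}
For a monomial $F$, integration by parts gives
$$\av{F\,(\phi'(x_i)+w_ix_i)}_h=\av{\nabla_iF}_h+h\av F_h+\sum_{j\in\Lambda}J(i-j)\av{Fx_j}_h .$$
Subtract the same identity at zero field. By (C1), $\av F_h\ge0$ and $\delta$ is nonnegative on monomials. Hence
$$J(i-j)\,\delta(Fx_j)\le C\sum_{n=1}^N\delta(Fx_i^{2n-1}).$$
So, when $J(i-j)>0$, one factor $x_j$ can be exchanged for odd powers of $x_i$. Start from $x_kx_{k+e}$. Move all factors at $k+e_l$ to $k+e_{l-1}$, then all factors there to $k+e_{l-2}$, and so on. After a bounded number of steps we obtain, with the help of \eqref{pair2},
$$m_km_{k+e}-\tfrac14m^2\le\delta(x_kx_{k+e})\le C_1\sum_{n=1}^{n_0}\delta(x_k^{2n})$$
for some constants $C_1$ and $n_0$. For every $\epsilon>0$ there is $C_\epsilon$ such that $C_\epsilon x^2+\epsilon x^{2n_0+2}-\sum_{n=1}^{n_0}x^{2n}$ is nondecreasing in $|x|$. By (C1), $\delta$ is nonnegative on this function. So Lemma \ref{moments} gives
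$$\sum_{n=1}^{n_0}\delta(x_k^{2n})\le C_\epsilon\,\delta(x_k^2)+\epsilon Cm^2 .$$
Choose $\epsilon$ such that $\epsilon CC_1\le\frac14$.
\end{proof}

As a first consequence we recover the mean field bound on the susceptibility, which goes back to [A], [F] and [A-G].

\begin{lemma}\label{gamma}
There is $A\ge1$ such that $\chi(a_c+t)\le A/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Take $w=0$ in Lemma \ref{local}, divide by $h^2$ and let $h\to0$. For interior $k$ we get
$$\tfrac12\av{x_k^2;\mathcal M^2}_0\ge c\big(\av{x_k\mathcal M}_0\av{x_{k+e}\mathcal M}_0-\tfrac12\chi(a)^2\big).$$
The left hand side is nonnegative for every $k$, and its sum over $k$ is $-\partial_a\av{\mathcal M^2}_0$. As in the proof of Proposition \ref{flow}, it follows that $1/\chi$ has derivative at least $c/2$ almost everywhere in $(a_c,a_c+1)$. This proves the bound for $t\le1$. For $t>1$ use monotonicity and \eqref{chi}.
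\end{proof}

The walk which represents the magnetisation has duration of order $m/h$. We will show that the field lowers its weight at a rate of order $m^2$, while by Lemma \ref{gamma} the total cost $\Xi$ is bounded on average. The small parameter $\epsilon$ below plays the role of the dilution in [A-G] and [A-F1].

\medskip
\noindent\textit{\textbf{Proof of Proposition \ref{isotherm}.}} We first show that
\begin{equation}\label{goal}
m^3\le Ch\qquad\text{whenever }h>0\text{ and }m=M(a,h)\le1 .
\end{equation}
Put $L=m/h$. We may assume $L\ge1$, since otherwise $m^3\le m\le h$. Take $w=0$, and let $\Lambda$ be a cube so large that $m_0=\av{x_0}_h\ge m/2$. Consider the probability measure
$$\Pi(d\tau)=\frac h{m_0}\sum_jz_h(\tau)\W_{0j}(d\tau).$$

\noindent\textit{Step 1: moments of $\tau$.} By \eqref{split} and \eqref{sub},
$$\Pi(\tau_k)\le\frac m{m_0}T(0,k),\qquad\Pi(\tau_k\tau_j)\le\frac m{m_0}\big(T(0,k)+T(0,j)\big)G(k-j).$$
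For $k\ne0$, cutting the path at its first jump to $k$ gives in the same way
$$\Pi(\tau_k>0)\le\frac m{m_0}\sum_jT(0,j)J(j-k).$$
Write $|\tau|=\sum_k\tau_k$. Since $\frac m{m_0}\sum_kT(0,k)=L$, we conclude that
\begin{equation}\label{mom1}
\Pi|\tau|\le L,\qquad\sum_k\Pi(\tau_k^2)\le2G(0)L,\qquad\sum_k\Pi(\tau_k>0)\le(1+|J|)L,
\end{equation}
and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{mom2}
\sum_{k,j}\Pi(\tau_k\tau_j)\big(G(k-j)+G(k+e-j)\big)\le4BL .
\end{equation}

\noindent\textit{Step 2: the upper bound on $\Xi$.} Let $\tilde z_0$ be the function $z_0$ with $a+t$ in place of $a$. By \eqref{shift} and (C1), $\partial_{\tau_k}\log\tilde z_0\ge-t+\partial_{\tau_k}\log z_0$. Hence $z_0e^{-t|\tau|}\le\tilde z_0$, and Lemma \ref{gamma} gives
$$\Pi\big(e^{\Xi-t|\tau|}\big)\le\frac h{m_0}\sum_j\int\tilde z_0\,d\W_{0j}\le\frac h{m_0}\chi(a+t)\le\frac{2A}{tL}.$$
By Jensen's inequality, $\Pi\,\Xi-t\,\Pi|\tau|\le\log\frac{2A}{tL}$. Use this first with $t=1/L$, and then with $t=6A/L$ and $\Xi\ge0$:
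\begin{equation}\label{upper}
\Pi\,\Xi\le1+\log(2A),\qquad\Pi|\tau|\ge\frac L{6A}.
\end{equation}
For $0<\eta<1$ and $s\ge0$ we have $s\le\eta\one_{s>0}+\eta s^2+\eta^{-N}\min\{s,1\}^{N-1}$. With $\eta$ small, \eqref{mom1} and \eqref{upper} therefore give a constant $c_1>0$ such that
\begin{equation}\label{range}
\sum_k\Pi\big(\min\{\tau_k,1\}^{N-1}\big)\ge c_1L .
\end{equation}

\noindent\textit{Step 3: the lower bound on $\Xi$.} Fix $0<\epsilon\le\min\{1,\lambda_N\}$. Given $\tau$, put
$$w_k=\epsilon\min\{\tau_k,1\}^{N-1}\le\epsilon\tau_k .$$
For an additional potential $U$, let $\Theta(U)$ be the value of $\log(Z_h/Z_0)$ after $U$ is added to the Hamiltonian. By (C1), $\Theta$ decreases when a term $cx_k^{2n}$ with $c\ge0$ is added. We have $\Xi(\tau)=\Theta(0)-\Theta(U_\tau)$, where
$$U_\tau=\sum_k\big(P_k(x_k^2+2\tau_k)-P_k(x_k^2)\big).$$
The nonconstant terms of $U_\tau$ have nonnegative coefficients, and the coefficient of $x_k^2$ is at least $N\lambda_N(2\tau_k)^{N-1}\ge w_k/2$. Hence
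\begin{equation}\label{dilute}
\Xi(\tau)\ge\Theta(0)-\Theta\Big(\frac12\sum_kw_kx_k^2\Big)=\frac12\int_0^1\sum_kw_k\,\delta^{[sw]}(x_k^2)\,ds,
\end{equation}
where $[sw]$ refers to the unshifted system with phases $\phi(x)+\frac12sw_kx^2$.

By \eqref{gauss}, $\frac12\av{x_k;x_j^2}\le mG(k-j)$ in these systems, and so $m_k^{[sw]}\ge m_k-m\,(G*w)(k)$. Any two numbers $y,y'\in[0,m]$ satisfy $yy'\ge m(y+y'-m)$. Thus Lemma \ref{local} gives
$$\delta^{[sw]}(x_k^2)\ge cm^2\Big(\frac12-(G*w)(k)-(G*w)(k+e)-\eta_k^\Lambda\Big).$$
Here $\eta_k^\Lambda=(2m-m_k-m_{k+e})/m$ for interior $k$. For the other $k$ we put $\eta_k^\Lambda=1$, so that the bound is trivial. Insert this in \eqref{dilute}, integrate with respect to $\Pi$, and use \eqref{range}, \eqref{mom2} and $\Pi(\tau_k)\le2G(k)$:
$$\Pi\,\Xi\ge\frac{cm^2}2\Big(\frac{\epsilon c_1L}2-4\epsilon^2BL-2\epsilon\sum_kG(k)\eta_k^\Lambda\Big).$$
As $\Lambda\uparrow\Z^d$, the numbers $\eta_k^\Lambda\in[0,2]$ tend to zero for each $k$. Since $G$ is summable, the last sum tends to zero. Choose the constant $\epsilon\le c_1/(16B)$. Comparison with \eqref{upper} gives $m^2L\le C$, which is \eqref{goal}.

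\medskip
\noindent\textit{Step 4: conclusion.} By (C3), $M(a,\cdot)$ is continuous for $a>a_c$. So \eqref{goal} shows that $M(a,h)<1$ and $M(a,h)^3\le Ch$ for all $h<1/C$. For larger $h$ we use \eqref{apriori}. This proves the proposition for $a\in(a_c,a_c+1]$. It extends to larger $a$ by monotonicity, and to $a=a_c$ by continuity of the finite volume magnetisations. \qed

\section{Proof of Theorem \ref{optimal}}

Suppose that $\nu_{a_c}$ satisfies LS$_q$. Apply the Herbst argument (see [B-Z]) to the centred functions $\sum_{i\in\Lambda}n\tanh(x_i/n)$, and let $n\to\infty$. Together with (C1), this gives
\begin{equation}\label{herbst}
\log\E^{\Lambda,0}\big(e^{\theta\sum_{i\in\Lambda}x_i}\big)\le\log\nu_{a_c}\big(e^{\theta\sum_{i\in\Lambda}x_i}\big)\le C|\Lambda|\theta^q
\end{equation}
for all $\theta\ge0$, where the left hand side may be taken at any $a\ge a_c$. For $\Lambda=\{0\}$ it grows like $\theta^{p'}$ as $\theta\to\infty$. Hence $q\ge p'$.

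Dividing \eqref{herbst} by $|\Lambda|$ and letting $\Lambda\uparrow\Z^d$ through cubes, we get $\int_0^\theta M(a,h)dh\le C\theta^q$. So $M(a,h)\le2^qCh^{q-1}$, uniformly in $a>a_c$. On the other hand, sum \eqref{pair1} over $j$, let $\Lambda\uparrow\Z^d$, and use $M(a,h)\le\chi h$, where $\chi=\chi(a)$. This yields
$$M(a,h)\ge\chi h\,(1-\kappa\chi^3h^2)\qquad\text{if }\chi h\le1 .$$
By \eqref{apriori}, $\kappa$ may be chosen independent of $a>a_c$. As $a\downarrow a_c$ we have $\chi\to\infty$, by \eqref{chi}. Take $h=(2\kappa\chi^3)^{-1/2}$. Then $h\to0$ and $\chi h\to0$, while $M(a,h)\ge\frac12(2\kappa)^{-1/3}h^{1/3}$. Hence $q\le\frac43$. \qed

\begin{rem}\label{dyson}
A restriction on the dimension is needed in Theorem \ref{main}. Take $d=1$ and $J(i)=|i|^{-1-\alpha}$ with $0<\alpha<1$. Then \eqref{IR} bounds $G_a(0)$ for $a>a_c$, so $a_c>-\infty$. At $a_c$ the quantity $\beta_S$ of Remark \ref{examples} is at least $1$ for every $S$, since otherwise the Simon--Lieb inequality would give $\chi(a_c)<\infty$. For $S=[-n,n]$ this says that
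$$\sum_{|i|\le n}G_{a_c}(i)(n+1-|i|)^{-\alpha}\ge c .$$
Summing over $n\le L$, we obtain $\sum_{|i|\le L}G_{a_c}(i)\ge cL^\alpha$. So the variance of $\sum_{|i|\le2L}x_i$ is at least $cL^{1+\alpha}$. By \eqref{herbst} with $\theta=L^{-3/4}$, LS$_{4/3}$ would bound this variance by $CL^{3/2}$. Thus on the one dimensional lattice the critical measure satisfies LS$_{4/3}$ for $\alpha<\frac12$, and does not for $\frac12<\alpha<1$.
\end{rem}

\section{Conclusion}

For $q<2$, the $q$ Log-Sobolev Inequality is not confined to weakly coupled or strongly mixing systems. It can hold, uniformly in the volume and the boundary conditions, where the correlations are not even summable. Under (H1) and (H2), the admissible exponents at the critical point form exactly the interval $[\frac p{p-1},\frac43]$. The left end comes from the growth of the phase. The right end comes from the critical isotherm and does not depend on the phase; it equals $\frac43$ even when the phase has no quartic term.

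Several questions remain open. Hypothesis (H2) serves only to keep the observed system ferromagnetic. We expect Theorem \ref{main} to hold for nearest neighbour couplings in all dimensions $d\ge5$, but we have not proved this. Theorem \ref{nn} needs $\bar\lambda$ small and does not reach $q=\frac43$, and for the nearest neighbour $\varphi^4$ model it gives only a modified inequality. At and below the upper critical dimension, we do not know whether a phase of sufficiently high degree allows LS$_q$ at the critical point for some $q>1$. Finally, our use of (C3) restricts us to bilinear interactions. Treating the non quadratic interactions of [Pa] beyond weak coupling by this method would require a substitute for that inequality.

\begin{thebibliography}{A-B-B-D}

\bibitem[A-B-B-D]{ABBD} O. Abdelghani, R. Bauerschmidt, T. Bodineau and B. Dagallier, The Ding--Song--Sun inequality for a class of even ferromagnets, arXiv:2609.08980.

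\bibitem[A]{A} M. Aizenman, Geometric analysis of $\varphi^4$ fields and Ising models, Comm. Math. Phys. 86 (1982).

\bibitem[A-F1]{AF1} M. Aizenman and R. Fern\'andez, On the critical behavior of the magnetization in high-dimensional Ising models, J. Stat. Phys. 44 (1986).

\bibitem[A-F2]{AF2} M. Aizenman and R. Fern\'andez, Critical exponents for long-range interactions, Lett. Math. Phys. 16 (1988).

\bibitem[A-G]{AG} M. Aizenman and R. Graham, On the renormalized coupling constant and the susceptibility in $\varphi^4_4$ field theory and the Ising model in four dimensions, Nucl. Phys. B 225 (1983).

\bibitem[B-B]{BB} R. Bauerschmidt and T. Bodineau, Log-Sobolev inequality for the continuum sine-Gordon model, Comm. Pure Appl. Math. 74 (2021).

\bibitem[B-B-D]{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier, Stochastic dynamics and the Polchinski equation: an introduction, Probab. Surv. 21 (2024).

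\bibitem[B-D1]{BD1} R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures, Comm. Pure Appl. Math. 77 (2024).

\bibitem[B-D2]{BD2} R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for near critical Ising models, Comm. Pure Appl. Math. 77 (2024).

\bibitem[Bi]{Bi} M. Biskup, Reflection positivity and phase transitions in lattice spin models, arXiv:math-ph/0610025.

\bibitem[B-L]{BL} S. Bobkov and M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, Geom. Funct. Anal. 10 (2000).

\bibitem[B-Z]{BZ} S. Bobkov and B. Zegarlinski, Entropy bounds and isoperimetry, Mem. Amer. Math. Soc. 176 (2005).

\bibitem[B-H]{BH} T. Bodineau and B. Helffer, The log-Sobolev inequality for unbounded spin systems, J. Funct. Anal. 166 (1999).

\bibitem[B-F-S1]{BFS1} D. Brydges, J. Fr\"ohlich and T. Spencer, The random walk representation of classical spin systems and correlation inequalities, Comm. Math. Phys. 83 (1982).

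\bibitem[B-F-S2]{BFS2} D. Brydges, J. Fr\"ohlich and A. Sokal, The random-walk representation of classical spin systems and correlation inequalities II. The skeleton inequalities, Comm. Math. Phys. 91 (1983).

\bibitem[C-E]{CE} Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, Proc. FOCS (2022).

\bibitem[D-S-S]{DSS} J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, Probab. Theory Related Fields 186 (2023); arXiv:2107.09243.

\bibitem[E-M]{EM} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inform. Theory 68 (2022).

\bibitem[E]{E} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).

\bibitem[F]{F} J. Fr\"ohlich, On the triviality of $\lambda\varphi^4_d$ theories and the approach to the critical point in $d\ge4$ dimensions, Nucl. Phys. B 200 (1982).

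\bibitem[F-I-L-S]{FILS} J. Fr\"ohlich, R. Israel, E. Lieb and B. Simon, Phase transitions and reflection positivity I, Comm. Math. Phys. 62 (1978).

\bibitem[F-S-S]{FSS} J. Fr\"ohlich, B. Simon and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Comm. Math. Phys. 50 (1976).

\bibitem[G-G-M]{GGM} I. Gentil, A. Guillin and L. Miclo, Modified logarithmic Sobolev inequalities and transportation inequalities, Probab. Theory Related Fields 133 (2005).

\bibitem[Gi]{Gi} J. Ginibre, General formulation of Griffiths' inequalities, Comm. Math. Phys. 16 (1970).

\bibitem[Ho]{Ho} F.-H. Ho, The Ding--Song--Sun inequality via a maximum principle, arXiv:2609.10528.

\bibitem[I-P1]{IP1} J. Inglis and I. Papageorgiou, Logarithmic Sobolev inequalities for infinite dimensional H\"ormander type generators on the Heisenberg group, arXiv:0901.1765.

\bibitem[I-P2]{IP2} J. Inglis and I. Papageorgiou, Log-Sobolev inequalities for infinite-dimensional Gibbs measures with non-quadratic interactions, arXiv:1401.3219.

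\bibitem[K-P]{KP} T. Konstantopoulos and I. Papageorgiou, The log-Sobolev inequality for spin systems of higher order interactions, arXiv:1906.11980.

\bibitem[L-S]{LS} R. Liptser and A. Shiryaev, Statistics of Random Processes I, Springer (2001).

\bibitem[Mo]{Mo} P. Monmarch\'e, Equivalence between $N$-particle log-Sobolev inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field systems, arXiv:2609.06574.

\bibitem[Pa]{Pa} I. Papageorgiou, The Logarithmic Sobolev Inequality in infinite dimensions for unbounded spin systems on the lattice with non quadratic interactions, arXiv:0901.1403.

\bibitem[Sy]{Sy} G. Sylvester, Inequalities for continuous-spin Ising ferromagnets, J. Stat. Phys. 15 (1976).

\bibitem[W]{W} C. Wetterich, Exact evolution equation for the effective potential, Phys. Lett. B 301 (1993).

\bibitem[Y]{Y} N. Yoshida, The equivalence of the log-Sobolev inequality and a mixing condition for unbounded spin systems on the lattice, Ann. Inst. H. Poincar\'e Probab. Statist. 37 (2001).

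\bibitem[Z]{Z} B. Zegarlinski, The strong decay to equilibrium for the stochastic dynamics of unbounded spin systems on a lattice, Comm. Math. Phys. 175 (1996).

\end{thebibliography}

\end{document}
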